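# Contextual bandits that never pick up what they drop

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose contextual bandit algorithms keep a small probability on every arm, so that an arm judged to be bad can be reinstated. We ask whether reinstatement is needed, and show that with a known horizon it is not. For any finite policy class $\Pi$, with no realizability or structural assumption, we give an algorithm that removes arms permanently at each context, samples uniformly from the remaining ones, and has expected regret at most $6\sqrt{KT\ln(e|\Pi|)}$. This is the rate of EXP4. A tractable counterpart solves logarithmically many least-squares problems and tolerates unknown misspecification. We also determine two costs of permanent removal, up to logarithmic factors. An algorithm that must perform well at every horizon up to $T$ loses a factor $T^{1/6}$. With $M$ policy updates the best regret is $T^{(M+1)/(2M+1)}$, so the usual $\log\log T$ updates no longer suffice.

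## 1 Introduction

Adaptive experiments are often run under rules that make it hard to bring an option back. A treatment withdrawn for a group of patients, or a product removed from a market, usually stays withdrawn. Without contexts this restriction is mild, since successive elimination is nearly optimal (Even-Dar et al., 2006). With contexts, the known optimal algorithms for general classes only reduce an arm's probability, and they may raise it again later.

We work in the stochastic setting with $K\ge2$ arms. The pairs $(x_t,r_t)$ are i.i.d., with $x_t\in\mathcal X$, $r_t\in[0,1]^K$ and $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$. Before round $t$, the algorithm chooses an action selection kernel $p_t$. It then sees $x_t$, draws $a_t\sim p_t(\cdot|x_t)$ and observes $r_t(a_t)$. Let $R(\pi)$ and $R(p)$ denote the mean rewards of a policy and a kernel, and let $\pi^*$ be the unrestricted optimal policy. We study
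$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(R(\pi)-R(p_t)\big),\qquad \mathrm{Reg}_T=\mathrm{Reg}_T(\pi^*).$$

Our question comes from the analysis of Epsilon-FALCON by Krishnamurthy, Hadad and Athey (2021a). That algorithm spends a fraction $\epsilon$ of its rounds on uniform "passive" exploration. In return, for linear classes, their Lemma 10 shows that with high probability the expected inverse probability $V(p,\pi)=\mathbb E_x[1/p(\pi(x)|x)]$ of any policy falls by at most $O(K/\sqrt\epsilon)$ from one epoch to the next. They interpret this as not picking up policies that have been dropped, and use it to control regret under misspecification. We ask what it costs to have this property exactly, at every context and on every sample path.

**Definition.** A *menu* assigns a nonempty set of arms $A(x)$ to each context. An algorithm is *irrevocable* if it has menus $A_1(x)\supseteq A_2(x)\supseteq\cdots$ such that, for all $t$ and $x$,
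$$p_t(a|x)\ge 1/K\ \text{ for }a\in A_t(x),\qquad p_t(a|x)=0\ \text{ otherwise}.$$
More generally, an algorithm is *$S$-stable* if $p_t(a|x)\le S\,p_s(a|x)$ for all $s\le t$, $x$ and $a$.

Under an irrevocable algorithm, $V(p_t,\pi)$ is at most $K$ until it becomes infinite, and then it stays infinite. Such an algorithm is $K$-stable, so past data can evaluate every later kernel with importance weights at most $K$.

### 1.1 The problem with elimination

A standard example suggests that irrevocability should be expensive. Take $N$ equally likely contexts and two arms. Arm 1 has mean $1/2$. Arm 2 has mean $1/4$, except possibly at one unknown context, where it has mean $3/4$. There are only $N+1$ candidate models. However, an algorithm that waits until an arm is provably bad must try arm 2 at each context separately. Its regret is of order $\min\{N,T\}$, up to logarithms (Foster et al., 2018, Proposition 1).

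In this example, removing arm 2 everywhere costs only $T/(4N)$. A good algorithm must therefore be willing to remove some optimal arms. The difficulty is to control these mistakes for an arbitrary class, since each one is paid for until the end of the experiment. Without a reward model there is a second difficulty: once an arm is removed at some contexts, the policies that use it there can no longer be evaluated.

### 1.2 Related work on elimination

EXP4 (Auer et al., 2002), ILTCB (Agarwal et al., 2014), SquareCB (Foster and Rakhlin, 2020), FALCON (Simchi-Levi and Xu, 2022) and its extension by Qin and Zhang (2026) all rely on small probabilities that can rise again. Policy Elimination (Dudík et al., 2011) and Regressor Elimination (Agarwal et al., 2012) discard hypotheses, but keep a positive probability on every arm.

Existing guarantees for contextual *arm* elimination with general classes assume realizability and further structure, such as a bounded disagreement coefficient (Foster et al., 2018). Foster et al. (2021) recover the minimax rate by adding inverse gap weighting among the surviving arms. We know of no earlier irrevocable algorithm with $\sqrt T$ regret for arbitrary classes, even under realizability.

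The closest precursor of our tractable algorithm is the conformal arm set of Krishnamurthy et al. (2023). These sets threshold estimated gaps across epochs and may miss the optimal arm on a small fraction of contexts. Their algorithm mixes over thresholds, so it does not remove arms. We take the word "irrevocable" from Farias and Madan (2008), who study Bayesian bandits without contexts. Chen (2021) studies another one-way constraint without contexts, in which the sequence of arms must be monotone.

## 2 Main results

**Algorithm:** Our first algorithm, MERGE, keeps exponential weights over a finite policy class $\Pi$, but always plays uniformly from the current menu. When it removes an arm at a context, it redirects the policies that chose that arm to a surviving arm. Thus every policy has a redirected version that can still be evaluated.

The weights serve only to decide which arms to merge. Let $q_t(a|x)$ be the total weight of the redirected policies that choose $a$ at $x$. At each context, MERGE draws an arm $I$ uniformly from the menu and an arm $J$ from $q_t(\cdot|x)$. It merges $I$ into $J$ with probability roughly $1/((T-t)\,q_t(I|x))$. Appendix A.2 gives the details.

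**Theorem 1 (Main result).** *For every finite policy class $\Pi$ and horizon $T$, MERGE is irrevocable and samples uniformly from its menus. For every distribution of contexts and rewards,*
$$\max_{\pi\in\Pi}\mathrm{Reg}_T(\pi)\le 6\sqrt{KT\ln(e|\Pi|)}.$$

This matches EXP4 up to a constant. For large $T$, even unrestricted algorithms under realizability have worst-case regret $\Omega(\sqrt{KT\ln|\Pi|/\ln K})$ (Agarwal et al., 2012). With two arms, the minimax rate is therefore attained by a very simple design: each context stays in a fifty-fifty trial until some time, and receives one fixed arm afterwards.

**Understanding the merging rule:** Playing uniformly instead of following $q_t$ loses reward when the arms of low weight are bad. In that case, merging those arms improves the redirected policies for all remaining rounds. Competing with improved policies leaves a surplus against the original ones. The merging probability makes this surplus cancel the loss from uniform play, on average over the weights, whatever the rewards are.

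Estimating the surplus adds variance of order $1/q_t$, which can be large. The merging probability is proportional to the same quantity, and a context can undergo at most $K-1$ merges. Hence the total variance is $O(KT)$.

**A tractable algorithm:** Like EXP4, MERGE enumerates $\Pi$. Our second algorithm, PRUNE, needs only least squares over a class $\mathcal F$ of $[0,1]$-valued reward models. We measure misspecification by the approximation error of Krishnamurthy et al. (2021a),
$$b=\min_{f\in\mathcal F}\ \mathbb E_x\,\frac1K\sum_{a}\big(f(x,a)-f^*(x,a)\big)^2 .$$
Let $d$ be the complexity parameter in Assumption 1 (Appendix A.1). It is $O(\ln(e|\mathcal F|))$ for a finite class, and of the order of the dimension for a compact convex subset of a linear space.

PRUNE has integer parameters $\Lambda\ge1$ and $\rho\ge2$, and its epoch $m$ lasts $\Lambda\rho^{m-1}$ rounds. In each round it draws an arm uniformly from all $K$ arms. If that arm has been removed, it plays the best predicted surviving arm and discards the observation. After epoch $m$ it fits a model and removes the arms whose predicted gap exceeds $\rho^{-m}$.

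**Theorem 2 (Tractable case).** *PRUNE is irrevocable. Suppose Assumption 1 holds, fix any $T$, and let $M$ be the number of epochs completed before round $T$. Then*
$$\mathrm{Reg}_T\le 10\Lambda+\frac{11\rho MKd\,T}{\Lambda}+18\,T\sqrt{Kb}.$$

**Corollary 1 (Known horizon).** *Let $T>Kd$.*

1. *With $\rho=2$ and $\Lambda=\lceil\sqrt{KdT\log_2T}\rceil$, PRUNE fits at most $\log_2T$ models and has regret*
$$O\big(\sqrt{KdT\log T}+T\sqrt{Kb}\big).$$
2. *Given $M\ge1$, put $u=(T/(Kd))^{1/(2M+1)}$, $\rho=\lceil u\rceil$ and $\Lambda=\lceil Kd\,u^{M+1}\rceil$. Then PRUNE updates its kernel at most $M$ times and has regret*
$$O\Big(M(Kd)^{\frac{M}{2M+1}}\,T^{\frac{M+1}{2M+1}}+T\sqrt{Kb}\Big).$$

Neither tuning uses $b$. By the time the threshold reaches the scale of the bias, all surviving arms are nearly optimal on average over contexts. Later models can only choose among these arms, so they cannot do much harm.

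For comparison, Epsilon-FALCON has an overhead of $K^{4/5}b^{2/5}T$ when $b$ is known. Foster et al. (2020) and Krishnamurthy et al. (2021b) obtain $T\sqrt{KB}$ for unknown error measures $B\ge b$, using a master algorithm and a misspecification test respectively. In PRUNE, the nesting of the menus does the work of these devices.

**The cost of an unknown horizon:** Apart from logarithms and bias, Theorem 2 bounds regret by $\Lambda+KdT/\Lambda$. This line is tangent to the curve $2\sqrt{KdT}$ at a single horizon. The next result shows that such a trade-off is unavoidable.

**Theorem 3 (Early and late regret).** *For every $T$ there is a two-armed class $\mathcal F$ of size $T+1$ with the following property. Let $\Lambda$ and $n$ be positive integers with $32S\Lambda\le n\le T/2$. If an $S$-stable algorithm has $\mathrm{Reg}_n\le\Lambda$ on every instance with $f^*\in\mathcal F$, then on some such instance*
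$$\mathrm{Reg}_T\ge \frac{T}{576\,\Lambda}.$$

**Corollary 2 (All horizons at once).** *Suppose an $S$-stable algorithm has $\mathrm{Reg}_t\le\kappa\sqrt t$ for all $t\le T$ on this class, where $\kappa\ge1$. Then $\kappa^3S=\Omega(\sqrt T)$. Among irrevocable algorithms, the best value of $\kappa$ is $\tilde\Theta(T^{1/6})$.*

The other extreme is also tight. FALCON has $\kappa=\tilde O(1)$, and it is $O(\sqrt T)$-stable because its probabilities are $\Omega(1/\sqrt T)$. Any algorithm that is nearly optimal at all horizons must sometimes raise a probability by about this factor.

**The cost of few updates:** FALCON attains $\tilde O(\sqrt T)$ regret with $O(\log\log T)$ updates, as does elimination without contexts (Gao et al., 2019). This becomes impossible when contexts and irrevocability are combined.

**Theorem 4 (Limited updates).** *Let $T=\rho^{2M+1}$ for integers $M\ge1$ and $\rho\ge2$. There is a two-armed class $\mathcal F$ of size at most $5\sqrt T$ with the following property. Every $S$-stable algorithm that changes its kernel at most $M$ times, possibly at data-dependent rounds, has an instance with $f^*\in\mathcal F$ on which*
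$$\mathrm{Reg}_T\ge\frac{T^{\frac{M+1}{2M+1}}}{350\,S\,(M+1)^3}.$$

Thus the exponent in Corollary 1 is optimal for every $M$. For general $T$, one can apply the theorem with $\rho=\lfloor T^{1/(2M+1)}\rfloor$. This loses at most a factor 4 when $T^{1/(2M+1)}\ge M+1$. It follows that $\Theta(\log T/\log\log T)$ updates are necessary and sufficient for an irrevocable algorithm to attain $\tilde O(\sqrt T)$ regret on two-armed classes of polynomial size.

## 3 Discussion

The small probabilities in contextual bandit algorithms are usually viewed as the device that makes $\sqrt T$ regret possible for general classes. Our results show that this rate is attainable without them. They are needed to be optimal at many horizons at once, or with very few updates. Two questions remain.

**Oracle efficiency.** We do not know whether Theorem 1 can be attained with polynomially many calls to a cost-sensitive classification oracle. The scores in MERGE are adaptive and have a large range, so oracle-efficient results such as those of Agarwal et al. (2014) and Banihashem and Hajiaghayi (2026) do not apply directly.

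**Tails and special classes.** Our guarantees concern expected regret, and we make no high-probability claim for MERGE. Our lower bounds use finite, nonconvex classes. It would be useful to characterize the classes that avoid the costs in Theorems 3 and 4.

## A Detailed setup

All policies, models and menus are measurable. We write $[K]$ for the set of arms, $\mathcal H_t$ for everything generated before round $t$, and $\mathbb E_x$ for expectation over an independent context.

### A.1 Regression assumption

The following assumption is used only for PRUNE. Appendix C verifies it for the classes named in Section 2.

**Assumption 1.** There is a number $d\ge1$ such that the following holds for every fixed menu $A$ and every $n$. Draw $n$ i.i.d. observations $(x,a,r(a))$ with $a$ uniform on $[K]$. Let $\hat f$ be the least-squares fit in $\mathcal F$ to those with $a\in A(x)$. Then
$$\mathbb E\,\mathbb E_x\,\frac1K\sum_{a\in A(x)}\big(\hat f(x,a)-f^*(x,a)\big)^2\le 2b+\frac dn .$$

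### A.2 Algorithms

**Algorithm 1 (MERGE).** Set
$$L=\ln(e|\Pi|),\qquad \eta=\sqrt{L/(8KT)},\qquad \gamma=2\eta,\qquad H=T+1/\gamma .$$
Let $w_1$ be uniform on $\Pi$, and initialize the redirection map by $\sigma_1(x,a)=a$. For $t=1,\dots,T$:

1. Let $A_t(x)=\{\sigma_t(x,a):a\in[K]\}$ and $k_t(x)=|A_t(x)|$. Define
$$\pi^{(t)}(x)=\sigma_t(x,\pi(x)),\qquad q_t(a|x)=\sum_{\pi\in\Pi}w_t(\pi)\,\mathbb I\{\pi^{(t)}(x)=a\}.$$
2. Observe $x_t$, play $a_t$ uniformly from $A_t(x_t)$, and observe $r_t(a_t)$.
3. For each $\pi$, write $a=\pi^{(t)}(x_t)$ and compute the score
$$\hat g_t(\pi)=r_t(a_t)\left[k_t(x_t)\,\mathbb I\{a=a_t\}-1+\frac{\mathbb I\{a=a_t\}-q_t(a_t|x_t)}{q_t(a|x_t)+\gamma}\right].\tag{1}$$
Set $w_{t+1}(\pi)\propto w_t(\pi)\exp(\eta\hat g_t(\pi))$.
4. At every context $x$, draw $I\sim\mathrm{Unif}(A_t(x))$ and $J\sim q_t(\cdot|x)$ independently. With probability
$$\frac1{(H-t)\big(q_t(I|x)+\gamma\big)},\tag{2}$$
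set $\sigma_{t+1}(x,a)=J$ for all $a$ with $\sigma_t(x,a)=I$. Leave all other values unchanged.

The quantity (2) is at most 1 because $(H-t)\gamma\ge1$. Since $q_t(\cdot|x)$ is supported on $A_t(x)$, Step 4 either leaves the menu unchanged or removes $I$ while keeping $J\ne I$. Hence MERGE is irrevocable. The exponential weights follow Auer et al. (2002), and the shift by $\gamma$ follows the implicit exploration estimator used by Neu (2015).

Step 4 does not require enumerating contexts. Draw three fresh uniform random numbers in each round, and use them at all contexts to generate $I$, $J$ and the coin by inverse transform sampling. Store these numbers and $w_t$. When a context arrives, replay the earlier merges at that context alone.

**Algorithm 2 (PRUNE).** Set $n_m=\Lambda\rho^{m-1}$, $\theta_m=\rho^{-m}$ and $A_1(x)=[K]$. Menus are now indexed by epoch. For $m=1,2,\dots$:

1. In each of $n_m$ rounds, observe $x_t$ and draw $\tilde a_t$ uniformly from $[K]$. If $\tilde a_t\in A_m(x_t)$, play it and record the observation. Otherwise play $\hat a_m(x_t)$. The second case cannot occur when $m=1$.
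2. Let $\hat f_{m+1}$ be the least-squares fit to the observations recorded in this epoch.
3. Choose $\hat a_{m+1}(x)\in\arg\max_{a\in A_m(x)}\hat f_{m+1}(x,a)$, and set
$$A_{m+1}(x)=\big\{a\in A_m(x):\ \hat f_{m+1}(x,\hat a_{m+1}(x))-\hat f_{m+1}(x,a)\le\theta_m\big\}.$$

The menus are nested, each surviving arm has probability at least $1/K$, and $\hat a_{m+1}(x)\in A_{m+1}(x)$. Hence PRUNE is irrevocable.

## B Proofs

### B.1 Overview of the proofs

- Lemma 1 shows that the cumulative score of a policy controls regret against that policy in its original form.
- Lemma 2 bounds the weighted mean and second moment of the scores in terms of a quantity $Z_t$.
- Lemma 3 bounds $\sum_tZ_t$ by counting merges. The exponential weights inequality then gives Theorem 1.
- For Theorem 2, Lemma 4 describes one pruning step at a fixed context, and Lemma 5 bounds the accumulated loss from removing good arms.

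### B.2 Properties of the scores

When $t$ and $x$ are fixed, we abbreviate $A=A_t(x)$, $k=k_t(x)$, $q=q_t(\cdot|x)$ and $f=f^*(x,\cdot)$. We also write
$$\bar f=\frac1k\sum_{a\in A}f(a),\qquad f_q=\sum_{a\in A}q(a)f(a),\qquad Z_t(x)=\frac1k\sum_{a\in A}\frac{1-q(a)}{q(a)+\gamma}.$$
Averaging (1) over $r_t$ and the uniform arm $a_t$ gives, for $a=\pi^{(t)}(x)$,
$$\mathbb E[\hat g_t(\pi)\mid\mathcal H_t,x_t=x]=f(a)-\bar f+\frac{f(a)-f_q}{k\,(q(a)+\gamma)}.\tag{3}$$

**Lemma 1 (Scores account for redirection).** *For every $\pi\in\Pi$,*
$$\mathrm{Reg}_T(\pi)\le\mathbb E\sum_{t=1}^T\hat g_t(\pi)+\frac1\gamma.$$

*Proof.* Fix $x$ and let $a=\pi^{(t)}(x)$. Given $\mathcal H_t$, Step 4 selects and redirects $a$ with probability $1/\big(k(H-t)(q(a)+\gamma)\big)$. The replacement has law $q$. Therefore the last term of (3) equals
$$(H-t)\,\mathbb E\big[f(\pi^{(t)}(x))-f(\pi^{(t+1)}(x))\mid\mathcal H_t\big].$$
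Put $v_t=R(\pi^{(t)})$, so that $v_1=R(\pi)$. Since $x_t$ is independent of $\mathcal H_t$, integrating (3) gives
$$\mathbb E\,\hat g_t(\pi)=\mathbb E\big[v_t-R(p_t)+(H-t)(v_t-v_{t+1})\big].$$
Summation by parts gives
$$\sum_{t=1}^T\big[v_t+(H-t)(v_t-v_{t+1})\big]=Tv_1+(H-T)(v_1-v_{T+1})\ge Tv_1-\frac1\gamma .$$
Subtracting $\sum_tR(p_t)$ and taking expectations proves the lemma. ∎

**Lemma 2 (Weighted moments).** *For every $t$ and $x$,*
$$\mathbb E\Big[\sum_\pi w_t(\pi)\hat g_t(\pi)\,\Big|\,\mathcal H_t,x_t=x\Big]\le\gamma Z_t(x),$$
$$\mathbb E\Big[\sum_\pi w_t(\pi)\hat g_t(\pi)^2\,\Big|\,\mathcal H_t,x_t=x\Big]\le2K+4Z_t(x).$$

*Proof.* Under $w_t$, the arm $\pi^{(t)}(x)$ has law $q$. By (3), the first expectation is
$$f_q-\bar f+\frac1k\sum_{a\in A}\Big(1-\frac{\gamma}{q(a)+\gamma}\Big)\big(f(a)-f_q\big)=\frac\gamma k\sum_{a\in A}\frac{f_q-f(a)}{q(a)+\gamma}.$$
The first claim follows because $f_q-f(a)=\sum_{j\ne a}q(j)(f(j)-f(a))\le1-q(a)$.

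For the second claim, observe that for $a\in A$,
$$\frac1k\sum_{j\in A}\big(k\,\mathbb I\{a=j\}-1\big)^2=k-1,$$
$$\sum_{j\in A}\big(\mathbb I\{a=j\}-q(j)\big)^2=(1-q(a))^2+\sum_{j\ne a}q(j)^2\le2(1-q(a)).$$
Apply $r_t(a_t)^2\le1$ and $(y+z)^2\le2y^2+2z^2$ in (1). The second expectation is then at most
$$2(k-1)+\frac4k\sum_{a\in A}\frac{q(a)(1-q(a))}{(q(a)+\gamma)^2}\le2K+4Z_t(x).\qquad∎$$

**Lemma 3 (Merges pay for variance).** *We have $\mathbb E\sum_{t=1}^TZ_t(x_t)\le HK$.*

*Proof.* At a fixed $x$, the menu loses an arm exactly when the coin in Step 4 succeeds and $J\ne I$. Hence
$$\mathbb E[k_t(x)-k_{t+1}(x)\mid\mathcal H_t]=\frac{Z_t(x)}{H-t}\ge\frac{Z_t(x)}H.$$
Taking expectations and summing over $t$ gives $\mathbb E\sum_tZ_t(x)\le H(K-1)$. Now integrate over $x$, using that $Z_t(\cdot)$ is determined by $\mathcal H_t$ and that $x_t$ is independent of $\mathcal H_t$. ∎

### B.3 Proof of Theorem 1

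If $T\le36KL$, the claim follows from $\mathrm{Reg}_T(\pi)\le T$. Otherwise $\eta\le1/(6K)$, and (1) gives $\eta\hat g_t(\pi)\le\eta K+\eta/\gamma\le1$.

Since $e^y\le1+y+y^2$ for all $y\le1$, every $\pi\in\Pi$ satisfies
$$\eta\sum_t\hat g_t(\pi)-\ln|\Pi|\le\sum_t\ln\sum_{\pi'}w_t(\pi')e^{\eta\hat g_t(\pi')}\le\sum_t\sum_{\pi'}w_t(\pi')\big(\eta\hat g_t(\pi')+\eta^2\hat g_t(\pi')^2\big).$$
Divide by $\eta$, take expectations and apply Lemmas 1–3. With $\gamma=2\eta$ and $H=T+1/(2\eta)$, we obtain
$$\mathrm{Reg}_T(\pi)\le\frac{\ln|\Pi|}\eta+\frac1\gamma+(\gamma+4\eta)HK+2\eta KT=\frac{\ln|\Pi|+1/2}{\eta}+8\eta KT+3K.$$
Finally $3K\le1/(2\eta)$, so the right side is at most $L/\eta+8\eta KT=\sqrt{32KTL}\le6\sqrt{KTL}$. ∎

### B.4 Bounding the loss from pruning

Fix a context $x$ and suppress it from the notation. Define
$$\Delta(a)=\max_{a'}f^*(a')-f^*(a),\qquad \ell_m=\min_{a\in A_m}\Delta(a),$$
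$$\delta_m=\max_{a\in A_m}(\hat f_{m+1}-f^*)(a)-\min_{a\in A_m}(\hat f_{m+1}-f^*)(a).$$
Thus $\ell_m$ is the reward lost through earlier removals, and $\ell_1=0$.

**Lemma 4 (One pruning step).** *For every $m$:*

1. $\Delta(\hat a_{m+1})\le\ell_m+\delta_m$;
2. $\Delta(a)\le\ell_m+\delta_m+\theta_m$ *for all* $a\in A_{m+1}$;
3. $\ell_{m+1}\le\ell_m+\delta_m^2/(4\theta_m)$.

*Proof.* Let $a^*$ attain $\ell_m$. For all $a\in A_m$,
$$\Delta(a)-\ell_m=f^*(a^*)-f^*(a)\le\hat f_{m+1}(a^*)-\hat f_{m+1}(a)+\delta_m.$$
The predicted difference is at most $0$ for $a=\hat a_{m+1}$, and at most $\theta_m$ for $a\in A_{m+1}$. This gives the first two claims.

If $a^*$ survives, then $\ell_{m+1}=\ell_m$. Otherwise, taking $a=\hat a_{m+1}$ gives $\ell_{m+1}-\ell_m\le\delta_m-\theta_m\le\delta_m^2/(4\theta_m)$. ∎

From now on, expectations include the independent context $x$. Put $\beta=2\sqrt{Kb}$, $\nu=2Kd$ and $\lambda=\nu\rho/(4\Lambda)$. Then $\lambda=\nu/(4n_m\theta_m)$ for every $m$.

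We have $\delta_m^2\le2\sum_{a\in A_m}(\hat f_{m+1}(a)-f^*(a))^2$. Applying Assumption 1 conditionally on the earlier epochs gives
$$\mathbb E\,\delta_m^2\le\beta^2+\frac\nu{n_m},\qquad \mathbb E\,\delta_m\le\beta+\sqrt{\frac{\nu}{n_m}}\le\beta+\theta_m+\lambda.\tag{4}$$

**Lemma 5 (Bias does not accumulate).** *For every $m$, $\ \mathbb E\,\ell_m\le\frac72\beta+(m-1)\lambda$.*

*Proof.* Let $j$ be the first index with $\theta_j\le\beta$, or $j=\infty$ if there is none. For $m\le j$, Lemma 4(3) and (4) give
$$\mathbb E\,\ell_m\le\sum_{i<m}\Big(\frac{\beta^2}{4\theta_i}+\lambda\Big)\le\frac\beta2+(m-1)\lambda.$$
The last step holds because these thresholds exceed $\beta$ and decrease by a factor of at least 2.

For $m>j$ we have $A_m\subseteq A_{j+1}$, so Lemma 4(2) gives $\ell_m\le\ell_j+\delta_j+\theta_j$. By (4),
$$\mathbb E\,\ell_m\le\frac\beta2+(j-1)\lambda+\beta+2\theta_j+\lambda\le\frac72\beta+j\lambda.\qquad∎$$

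### B.5 Proof of Theorem 2 and Corollary 1

The first epoch costs at most $\Lambda$, so assume $M\ge1$. By Lemma 4(2), an arm $a\in A_{m+1}$ with $\Delta(a)>2\theta_m$ satisfies $\Delta(a)\le2(\ell_m+\delta_m)$. Together with Lemma 4(1), this bounds the regret at $x$ in each round of epoch $m+1$ by
$$2(\ell_m+\delta_m)+\frac1K\sum_{a\in[K]}\Delta(a)\,\mathbb I\{\Delta(a)\le2\theta_m\}.\tag{5}$$

Consider an arm with $\Delta(a)>0$. Its indicator in (5) is nonzero only when $n_{m+1}=\Lambda/\theta_m\le2\Lambda/\Delta(a)$. These epoch lengths sum to at most $4\Lambda/\Delta(a)$. Hence the last term of (5) contributes at most $4\Lambda$ over all rounds.

Let $n'_{m+1}$ be the number of rounds of epoch $m+1$ up to time $T$. The complete epochs have geometrically growing lengths, each at most $T$. Therefore
$$\sum_{m=1}^Mn'_{m+1}\sqrt{\frac\nu{n_m}}\le\sqrt{\nu\rho}\sum_{m=1}^M\sqrt{n'_{m+1}}\le\Big(1+\frac1{1-2^{-1/2}}\Big)\sqrt{\nu\rho T}\le5\sqrt{\nu\rho T}.$$
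Summing (5), and using (4) and Lemma 5, gives
$$\mathrm{Reg}_T\le5\Lambda+9\beta T+2M\lambda T+10\sqrt{\nu\rho T}.$$
The last term is at most $5\Lambda+5\nu\rho T/\Lambda$. Substituting the values of $\beta$, $\nu$ and $\lambda$ proves Theorem 2.

For Corollary 1(1), completing $M$ epochs before round $T$ requires $2^M\le T$. For Corollary 1(2), we have $n_{M+1}\ge Kd\,u^{2M+1}=T$, so there are at most $M$ updates. Moreover $\rho KdT/\Lambda\le2Kd\,u^{M+1}$. Both bounds now follow from Theorem 2. ∎

## C Learning rates

Fix a menu $A$. Consider regression with input $(x,a)$, response $r(a)\mathbb I\{a\in A(x)\}$, and class
$$\mathcal G=\big\{(x,a)\mapsto f(x,a)\,\mathbb I\{a\in A(x)\}:f\in\mathcal F\big\}.$$
Discarded observations have zero loss under every member of $\mathcal G$. Thus the fit in Assumption 1 is an empirical risk minimizer over $\mathcal G$ on $n$ i.i.d. points. The left side of the assumption is its expected squared distance to the regression function. The approximation error of $\mathcal G$ is at most $b$. Two known bounds, for functions and responses in $[0,1]$, now apply.

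- **Finite classes.** The expected squared distance is at most twice the approximation error plus $C(1+\ln|\mathcal G|)/n$, for a universal constant $C$ (Györfi et al., 2002, Theorem 7.1).
- **Convex classes in a linear space of dimension $d_0$.** For $\zeta\in(0,1/2)$, the excess risk is at most $Cd_0\ln(1/\zeta)/n$ with probability at least $1-\zeta$ (Koltchinskii, 2011; stated in this form in Krishnamurthy et al., 2021a, Corollary 2). Integrating the tail bounds the expected squared distance by $b+O(d_0/n)$.

Passing from $\mathcal F$ to $\mathcal G$ preserves convexity and increases neither cardinality nor dimension. This verifies Assumption 1 in both cases.

## D Lower bounds

Both constructions build on the example in Section 1.1. Given the context, rewards are independent Bernoulli variables, and arm 1 has mean $1/2$. We use stability in only one way:
$$p_s(2|x)\le\frac1{2S}\quad\Longrightarrow\quad p_t(2|x)\le\frac12\ \text{ for all }t\ge s.\tag{6}$$

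### D.1 Proof of Theorem 3

Let $\mathcal X=\{1,\dots,T\}$ and $\mathcal F=\{f_0,\dots,f_T\}$, where $f_i(x,2)=\frac14+\frac12\mathbb I\{x=i\}$. Put $N=18\Lambda\le T$, and draw contexts uniformly from $\{1,\dots,N\}$. Let $P_i$ be the law of the experiment under $f_i$, including the algorithm's randomness.

Let $W$ count the pulls of arm 2 in the first $n$ rounds. Under $P_0$ each pull costs $1/4$, so $\mathbb E_0W\le4\Lambda$. Define
$$G_i=\Big\{\min_{s\le n}p_s(2|i)\le\frac1{2S}\Big\}.$$
Since $\mathbb E_0W=\frac1N\sum_{i=1}^N\mathbb E_0\sum_{s\le n}p_s(2|i)$, we have
$$\frac1N\sum_{i=1}^NP_0(G_i^c)\le\frac{2S}n\,\mathbb E_0W\le\frac14.$$

Let $P_i^n$ be the law of the algorithm's randomness and its first $n$ observations. The chain rule for relative entropy gives
$$\sum_{i=1}^N\mathrm{KL}(P_0^n\|P_i^n)=\mathbb E_0W\cdot\mathrm{kl}\big(\tfrac14,\tfrac34\big)\le2\Lambda\ln3.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0^n$ and $P_i^n$ is at most $\sqrt{\Lambda\ln3/N}\le1/4$. Hence some $i$ has $P_i(G_i)\ge1/2$.

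On $G_i$, (6) forces the algorithm to play arm 1 at context $i$ with probability at least $1/2$ in every round after $n$. Under $P_i$, therefore,
$$\mathrm{Reg}_T\ge\frac12\cdot\frac T2\cdot\frac1N\cdot\frac12\cdot\frac14=\frac T{576\Lambda}.\qquad∎$$

### D.2 Proof of Corollary 2

Rounding $S\ge1$ up to an integer loses at most a factor 2. Set $\Lambda=\lceil32\kappa^2S\rceil$ and $n=32S\Lambda$, so that $\kappa\sqrt n\le\Lambda$.

If $n\le T/2$, Theorem 3 gives $\kappa\sqrt T\ge T/(576\Lambda)$, and hence $\kappa^3S=\Omega(\sqrt T)$. If $n>T/2$, then $\kappa^2S^2=\Omega(T)$, which gives the same conclusion because $\kappa\ge1$. Irrevocable algorithms have $S=2$ here, so $\kappa=\Omega(T^{1/6})$.

Conversely, run PRUNE with $\rho=2$ and $\Lambda=\lceil T^{1/3}\rceil$. Here $b=0$ and $d=O(\log T)$. For all $t\le T$, Theorem 2 and the trivial bound $\mathrm{Reg}_t\le t$ give
$$\mathrm{Reg}_t\le\min\{t,10\Lambda\}+\tilde O(t/\Lambda)\le\tilde O(T^{1/6})\sqrt t.\qquad∎$$

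### D.3 Proof of Theorem 4

Put $\mu=1/(M+1)$. For $j=0,\dots,M$, set
$$N_j=2\rho^{M-j},\qquad\Delta_j=\rho^{-j}/4,\qquad t_j=\rho^{M+1+j},$$
and let $t_{-1}=0$. The contexts are the pairs $(j,i)$ with $1\le i\le N_j$, and context $(j,i)$ has probability $\mu/N_j$.

Under the null model, arm 2 has mean $\frac12-\Delta_j$ at $(j,i)$. For each context $(j,i)$ there is also an alternative model, which changes the mean at that context to $\frac12+\Delta_j$. This gives at most $1+4\rho^M\le5\sqrt T$ models. Denote their laws by $P_0$ and $P_{j,i}$.

We handle data-dependent update times with a fixed grid, as in Gao et al. (2019). The $M+1$ intervals $\{t_{j-1}+1,\dots,t_j\}$ partition the rounds, so the kernel is constant on at least one of them. Let $E_j$ be the event that it is constant on interval $j$, and fix $j$ with $P_0(E_j)\ge\mu$. Put $n=t_{j-1}$ and
$$G_i=\Big\{p_{n+1}\big(2\,|\,(j,i)\big)\le\frac1{2S}\Big\}.$$

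*Case 1: $P_0(G_i)\le\mu/2$ for all $i$.* Then $P_0(E_j\setminus G_i)\ge\mu/2$ for all $i$. On this event, arm 2 has probability above $1/(2S)$ at $(j,i)$ throughout interval $j$, which has at least $t_j/2$ rounds. Summing over $i$, the regret under $P_0$ is at least
$$\frac{t_j}2\cdot\mu\cdot\frac\mu2\cdot\frac{\Delta_j}{2S}=\frac{\mu^2\rho^{M+1}}{32S}.$$

*Case 2: $P_0(G_i)>\mu/2$ for some $i$.* The event $G_i$ is determined by $(x_s,r_s)_{s\le n}$ and the algorithm's randomness. Let $\mathcal L$ be the likelihood ratio of $P_0$ to $P_{j,i}$ for these variables. Since $\Delta_j\le1/4$ and $n\Delta_j^2\le N_j/32$,
$$\mathbb E_{j,i}\,\mathcal L^2=\Big(1+\frac\mu{N_j}\cdot\frac{4\Delta_j^2}{1/4-\Delta_j^2}\Big)^n\le\exp\Big(\frac{22\,n\Delta_j^2}{N_j}\Big)\le e.$$
The Cauchy–Schwarz inequality gives $P_{j,i}(G_i)\ge P_0(G_i)^2/e\ge\mu^2/(4e)$. By (6) and $n\le T/2$, the regret under $P_{j,i}$ is at least
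$$\frac{\mu^2}{4e}\cdot\frac T2\cdot\frac\mu{N_j}\cdot\frac{\Delta_j}2=\frac{\mu^3\rho^{M+1}}{128e}.$$

Both bounds are at least $\mu^3\rho^{M+1}/(350S)$. Since $\rho^{M+1}=T^{(M+1)/(2M+1)}$, the theorem follows. ∎
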